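# On the best floating point weights for the second barycentric formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** For most sets of $n+1$ nodes near a quasi-uniform grid, we determine up to a factor $n^{O(\sqrt n)}$ the smallest backward error of the second barycentric formula with $p$-bit weights, when $p=O(n)$, the formula is evaluated exactly and errors are capped at $1/2$. This error is the machine precision times a determinantal constant, which is at most about the square root of the Lebesgue constant. For most exactly represented nodes near the equally spaced ones, $0.107n$ bits per weight suffice and $0.082n$ bits do not, whereas rounding to nearest needs about $n$ bits.

## 1 Introduction

We ask how accurate the second barycentric formula can be when its weights must be floating point numbers. For nodes $x_0<\dots<x_n$ in $[-1,1]$, the formula is

$$q(t;\mathbf x,\mathbf y,\mathbf v):=\sum_{k=0}^n\frac{v_ky_k}{t-x_k}\Big/\sum_{k=0}^n\frac{v_k}{t-x_k}.\tag{1}$$

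It gives the interpolating polynomial when $v_k=\lambda_k(\mathbf x):=\prod_{j\ne k}(x_k-x_j)^{-1}$.

Mascarenhas and Camargo [8] separate the errors made in replacing the data by floating point numbers (their Step II) from the errors made in evaluating (1) (their Step III). They show that relative errors of size $\zeta$ in the weights cause a backward error of at most about $(1+\Lambda)\zeta$, where $\Lambda$ is the Lebesgue constant and $\Lambda\zeta$ is small. Under hypotheses on the sizes and signs of these errors, they prove the lower bound $0.16\,\zeta$. They also find that two natural sets of floating point weights behave very differently.

It is then natural to look for the best floating point weights. With machine precision $\epsilon$, the upper bound in [8] gives an error of order $\epsilon\Lambda$. We show how far this bound can be improved when $\Lambda$ is exponentially large. For most nodes near a quasi-uniform grid, with $O(n)$ bits per weight and up to subexponential factors:

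- No weights do better than $\min\{1/2,\epsilon\Gamma\}$, where $\Gamma$ is defined by determinants and is exponentially large.
- Some weights attain $\epsilon\Gamma$ when this number is small.
- $\Gamma$ is at most $\sqrt\Lambda$, and the exponent $1/2$ cannot be lowered for all such grids.

These statements hold when the nodes are kept exactly. They also hold when the nodes are rounded to the precision of the weights, provided $\epsilon\Lambda\le n^{-4}$, which is essentially the hypothesis of [8]. They concern Step II only, and they do not cover the Chebyshev points, which are not quasi-uniform.

The analyses in [3], [4], [7] and [9] take the weights, or the way of computing them, as given. We know of no earlier bounds for optimal weights. The idea of choosing floating point coefficients by solving a closest vector problem is from Brisebarre and Chevillard [2], who use it for polynomial approximation. Our $\Gamma$ has the form of the determinant bounds in [5] and [6]. By [10], the maximum of such a bound over all lattice projections gives the covering radius up to logarithmic factors. What we need is that, for the lattices arising from (1), coordinate projections suffice. In proving this we separate small from large derivatives, as is usual in metric Diophantine approximation [13].

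Section 2 states the main theorem and derives two corollaries. Section 3 gives lower bounds for rounding to nearest and for some special nodes. Section 4 studies the lattice of weights and ends with the proof of the main theorem.

## 2 Bounds on the backward error of the best weights

Let $N:=n+1$, let $\mathcal P_n$ be the space of real polynomials of degree at most $n$, and let $\|\cdot\|$ be the sup norm on $[-1,1]$. We write $\omega(t):=\prod_k(t-x_k)$, $\ell_k$ for the Lagrange polynomials, and $V(\mathbf x):=\prod_{i<j}|x_i-x_j|$. The floating point numbers and the machine precision are

$$\mathbb F_p:=\{m2^e:\ m,e\in\mathbb Z,\ |m|<2^p\},\qquad \epsilon:=2^{1-p},$$

and $\mathrm{fl}$ denotes rounding to nearest.

To weights $\mathbf v$ we associate the polynomial

$$Q_{\mathbf v}(t)=Q_{\mathbf v}^{\mathbf x}(t):=\sum_kv_k\prod_{j\ne k}(t-x_j),\qquad\text{so that}\quad Q_{\mathbf v}(x_k)=v_k/\lambda_k(\mathbf x).$$

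Then $q(t;\mathbf x,\mathbf y,\mathbf v)=\sum_ky_k\ell_k(t)\,Q_{\mathbf v}(x_k)/Q_{\mathbf v}(t)$. The backward error in the sense of [8] is the relative change in the $y_k$ needed to make this the value of the interpolating polynomial at $t$. Its supremum over $\mathbf y$ and $t$ is

$$\beta(\mathbf x,\mathbf v):=\max_k\sup_{t\in[-1,1]}\left|\frac{Q_{\mathbf v}(x_k)}{Q_{\mathbf v}(t)}-1\right|,$$

as one sees by taking unit vectors for $\mathbf y$. We put $\beta=\infty$ if $Q_{\mathbf v}$ has a zero in $[-1,1]$. The definition gives, for every $k$,

$$\|Q_{\mathbf v}-1\|\le b\le\tfrac12\ \Rightarrow\ \beta\le4b,\qquad\quad \beta\le\tfrac12\ \Rightarrow\ \|Q_{\mathbf v}-Q_{\mathbf v}(x_k)\|\le2\beta\,|Q_{\mathbf v}(x_k)|.\tag{2}$$

The subject of this article is

$$\beta^*(\mathbf x):=\inf\{\beta(\mathbf x,\mathbf v):\ \mathbf v\in\mathbb F_p^N\}.$$

Fix $A\ge2$. A *quasi-uniform grid* is a vector $\boldsymbol\xi$ with $\xi_0=-1$, $\xi_n=1$ and

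$$\frac1{An}\le\xi_{k+1}-\xi_k\le\frac An .$$

Let $\Lambda$ be its Lebesgue constant. With the Chebyshev polynomials $T_m$, define

$$G_{ij}:=\sum_{m=0}^nT_m(\xi_i)T_m(\xi_j),\qquad \Gamma:=\max_{\emptyset\ne S\subset\{0,\dots,n\}}(\det G_S)^{-1/(2|S|)},\tag{3}$$

where $G_S$ is the principal submatrix indexed by $S$. For any $N$ points $\mathbf X$ in $[-1,1]$, the corresponding matrix $G(\mathbf X)$ has diagonal entries at most $N$, and

$$\det G(\mathbf X)=2^{n(n-1)}V(\mathbf X)^2,\qquad \det G(\mathbf X)\le N^{N-|S|}\det G(\mathbf X)_S.\tag{4}$$

To give a meaning to "most nodes", let $h:=n^{-4}$. We take $x_0,\dots,x_n$ independent, with $x_k$ uniformly distributed in

$$I_k:=[\xi_k-h,\xi_k+h]\cap[-1,1].$$

Unless we say otherwise, all constants, including those in $O(\cdot)$, depend only on $A$, and $n$ is large in terms of $A$.

**Theorem 1.** *There is a constant $C$ with the following property. Let $\boldsymbol\xi$ be a quasi-uniform grid, $2\le p\le An$ and $E:=n^{C\sqrt n}$. Suppose that either*

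*(a) $\mathbf z=\mathbf x$, or*

*(b) $\mathbf z=\mathrm{fl}(\mathbf x)$ and $\epsilon\Lambda\le n^{-4}$.*

*Then, with probability at least $1-3n^{-n}$,*

$$\min\{\tfrac12,\ \epsilon\Gamma/E\}\ \le\ \min\{\tfrac12,\ \beta^*(\mathbf z)\}\ \le\ \epsilon\Gamma E.$$

Lemma 2 in Section 4 shows that $\Gamma\ge e^{cn}$ for a constant $c>0$, so that $E=\Gamma^{o(1)}$. The lower bound cannot hold for all nodes: equally spaced nodes have $\beta^*=0$ when $p\ge n$, because their weights are proportional to signed binomial coefficients.

Theorem 1 does not reduce the errors in Step III. However, in case (b) and for weights with $\beta\le1/2$, [8, Theorem 1] shows that evaluating (1) with precision $\epsilon^2$ adds only $O(\epsilon)$ to the backward error.

We now compare $\Gamma$ with $\Lambda$. Lemma 2 also shows that a set $S$ attaining the maximum in (3) has at least $cn$ elements, and we use this fact in both corollaries.

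**Corollary 1.** *We have $\Gamma\le n^{O(1)}\sqrt\Lambda$. Hence the upper bound in Theorem 1 is at most $\epsilon\sqrt\Lambda\,n^{O(\sqrt n)}$. For every $\eta>0$ there are $A$ and quasi-uniform grids with arbitrarily large $n$ for which $\Gamma\ge\Lambda^{1/2-\eta}$.*

**Proof of Corollary 1.** Let $S$ be maximizing in (3) and $s:=|S|$. Complete $(\xi_k)_{k\in S}$ to $N$ points $\mathbf X$ in $[-1,1]$ so that $V(\mathbf X)$ is as large as possible. By maximality, the Lagrange polynomials $\ell_j^{\mathbf X}$ of the added points have norm one. For $k\in S$,

$$\ell_k^{\mathbf X}=\ell_k^{\boldsymbol\xi}-\sum_{j\notin S}\ell_k^{\boldsymbol\xi}(X_j)\,\ell_j^{\mathbf X},$$

and so $\|\ell_k^{\mathbf X}\|\le N\Lambda$. The coefficient of $t^n$ in $Q\in\mathcal P_n$ is at most $2^{n-1}\|Q\|$ in absolute value. Therefore

$$V(\mathbf X)^{-2}=\prod_k|\lambda_k(\mathbf X)|\le2^{(n-1)N}(N\Lambda)^s.$$

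Now (4) gives $\Gamma^{2s}\le(2N)^N\Lambda^s$, and the first claim follows from $s\ge cn$.

For the second claim, let $n=4m$ and $0<a\le1/2$. Divide each of the intervals $[-1,-a]$, $[-a,0]$, $[0,a]$ and $[a,1]$ into $m$ equal parts. In this paragraph $K$ denotes absolute constants and $n$ is large in terms of $a$. Stirling's formula, applied in each of the four intervals, gives $|\lambda_k|\le K^na^{-n/2}$, and hence $\Lambda\le K^na^{-n/2}$.

Let $S$ index the $2m+1$ nodes in $[-a,a]$. Newton's formula shows that $\det G_S$ is $V(\boldsymbol\xi_S)^2$ times the Gram determinant of $|S|$ vectors whose entries are divided differences of $T_0,\dots,T_n$. By Cauchy's estimate on discs of radius one, these entries are at most $5^n$ in absolute value. Since $V(\boldsymbol\xi_S)\le(2a)^{m|S|}$, we obtain $\Gamma\ge K^{-n}a^{-n/4}$. It remains to take $a$ small. ∎

For equally spaced nodes $\Lambda=2^{n+o(n)}$ by [12], and the gain is much larger than a square root.

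**Corollary 2.** *If $\xi_k=-1+2k/n$ then, under the hypotheses of Theorem 1 and with the same probability,*

$$\min\{\tfrac12,\ \epsilon\,2^{0.082n}\}\le\min\{\tfrac12,\ \beta^*(\mathbf z)\}\le\epsilon\,2^{0.1067n}.$$

*In particular, in case (a), all weights have backward error at least $1/2$ if $p\le0.082n$, and some weights have an exponentially small backward error if $p\ge0.107n$.*

**Proof of Corollary 2.** Let $I(\rho):=-\iint\log|t-t'|\,d\rho(t)\,d\rho(t')$. The uniform measure of mass $\sigma$ on an interval of length $2\sigma$ has energy $\sigma^2(3/2-\log2\sigma)$. Taking $\sigma=1$ and using (4), we get

$$\log\det G=-2\gamma_0n^2+o(n^2),\qquad\gamma_0:=3/4-\log2=0.056852\ldots$$

Thus $\log\Gamma\ge\gamma_0n+o(n)$, and $\gamma_0/\log2>0.08202$.

For the upper bound we pass to a subsequence along which the maximizing sets satisfy $|S|/n\to\sigma>0$ and $n^{-1}\sum_{k\in S}\delta_{\xi_k}\to\nu$ weakly. If $\sigma\ge0.77$ then (4) gives

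$$\log\Gamma\le\gamma_0n/\sigma+o(n)\le0.0739\,n.$$

Suppose that $\sigma<0.77$. The measure $\nu$ has density at most $1/2$. Since the nodes are $2/n$ apart, $-n^{-2}\log V(\boldsymbol\xi_S)^2\to I(\nu)$. Comparing $S$ with a set of consecutive indices, we find $I(\nu)\le\sigma^2(3/2-\log2\sigma)$.

The arcsine measure $\mu_0$ has density at least $1/\pi$, and its potential equals $\log2$ on $[-1,1]$. Put

$$a:=\frac{\pi-2}{\pi-2\sigma},\qquad\rho:=a\nu+(1-a\sigma)\mu_0 .$$

We have $(1-a)/2=(1-a\sigma)/\pi$, and so $\rho\ge\nu$. Moreover,

$$I(\rho)-\log2=a^2\big(I(\nu)-\sigma^2\log2\big)\le a^2\sigma^2(3/2-\log4\sigma).$$

Complete $\boldsymbol\xi_S$ to $N$ points $\mathbf X$ by independent samples from $(\rho-\nu)/(1-\sigma)$. This measure is bounded by a multiple of $\mu_0$, so its potential is continuous. The expected value of $\log V(\mathbf X)^2$ is therefore $-n^2I(\rho)+o(n^2)$. Applying (4) to a completion that reaches the expected value, we obtain

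$$\frac{\log\Gamma}n\le\gamma(\sigma)+o(1),\qquad\gamma(\sigma):=\frac{(\pi-2)^2\,\sigma\,(3/2-\log4\sigma)}{2(\pi-2\sigma)^2}.$$

The function $\gamma$ increases as long as $3/2-\log4\sigma-(\pi-2\sigma)/(\pi+2\sigma)$ is positive. This expression is decreasing, and it is positive at $0.77$. Hence $\gamma(\sigma)\le\gamma(0.77)<0.0734$.

In both cases $\log\Gamma\le0.0739\,n$, and $0.0739/\log2<0.1067$. The margins absorb the factor $E$. ∎

## 3 Lower bounds for rounding to nearest and for special nodes

This section shows that the gain in Theorem 1 requires a careful choice of the weights, and that it is not available for all nodes. The first proof uses Lemmas 1 and 2 of Section 4.

**Theorem 2.** *For a quasi-uniform grid, $p\ge2$ and $0<b\le1/2$, the probability that $\beta(\mathbf x,\mathrm{fl}(\boldsymbol\lambda(\mathbf x)))\le b$ is at most $n^{O(1)}b/(\epsilon\Lambda)$.*

**Proof of Theorem 2.** Choose $j$ with $\|\ell_j^{\boldsymbol\xi}\|\ge\Lambda/N$, and fix all nodes except $x_j$. As a function of $x_j$, each $\log|\lambda_k|$ has derivative $O(n^2)$ and at most two intervals of monotonicity. Thus $I_j$ splits into $n^{O(1)}/\epsilon$ intervals on which $\mathbf v:=\mathrm{fl}(\boldsymbol\lambda(\mathbf x))$ is constant.

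Suppose that $x_j$ and $x_j'$ lie in one of these intervals and both give $\beta\le b$. Let $\Delta:=|x_j-x_j'|$. The numbers $v_0/\lambda_0(\mathbf x)$ and $v_0/\lambda_0(\mathbf x')$ lie in $[3/4,5/4]$ and differ by $O(n^2\Delta)$. By (2),

$$\|Q_{\mathbf v}^{\mathbf x'}-Q_{\mathbf v}^{\mathbf x}\|=O(b+n^2\Delta).$$

On the other hand, identity (6) below and Lemma 1(a) show that this norm is at least $\Delta\,(\Lambda/(16N)-O(n^2))$. By Lemma 2 and Corollary 1, $\Lambda$ is exponentially large. Hence $\Delta=O(Nb/\Lambda)$, and we add over the intervals and divide by $|I_j|\ge n^{-4}$. ∎

Thus, near the equally spaced grid, rounding to nearest has backward error above $1/2$ with high probability whenever $p\le(1-\eta)n$, for any fixed $\eta>0$.

For unrestricted nodes, no choice of weights improves on the order $\epsilon\Lambda$ in [8].

**Theorem 3.** *Let $r\in[\epsilon,1/8]$ be a power of two and $a:=\epsilon/(16r)$. The four nodes $\mathbf x=(-1,\,a-r,\,a+r,\,1)$ belong to $\mathbb F_p$, their Lebesgue constant $\Lambda_{\mathbf x}$ lies in $[3/(16r),\,2/r]$, and $\beta^*(\mathbf x)\ge\epsilon\Lambda_{\mathbf x}/300$.*

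**Proof of Theorem 3.** The numbers $a$ and $r$ are powers of two with $\epsilon\le a/r\le1/\epsilon$, so $a\pm r\in\mathbb F_p$. From $|x_1|\le1/8$ and $0<x_2\le3/16$ we get

$$\|\ell_1\|,\|\ell_2\|\le0.62/r,\qquad\|\ell_0\|,\|\ell_3\|\le2.2,\qquad|\ell_1(-1/2)|\ge3/(16r).$$

This proves the bounds on $\Lambda_{\mathbf x}$. Next,

$$\left|\frac{\lambda_1}{\lambda_2}\right|=\frac{1-x_2^2}{1-x_1^2}=1-\theta,\qquad\theta=\frac{\epsilon}{4(1-x_1^2)}\in[0.25\epsilon,\ 0.254\epsilon].$$

A quotient of positive floating point numbers is at least $1$ or at most $1-\epsilon/2$. Therefore, if $\mathbf v\in\mathbb F_p^4$ and $\beta(\mathbf x,\mathbf v)\le1/2$, then $|Q_{\mathbf v}(x_1)/Q_{\mathbf v}(x_2)-1|\ge0.24\epsilon$. By (2) and Markov's inequality for cubics, the left side is at most $2r\cdot9\cdot2\beta$. Hence $\beta\ge\epsilon/(150r)$, which is also true when $\beta>1/2$. ∎

## 4 The lattice $\mathcal L(\mathbf x)$

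The polynomials $Q_{\mathbf v}$ with floating point weights close to $\boldsymbol\lambda(\mathbf x)$ lie in a lattice, and we must estimate the distance from the constants to this lattice. Lemma 4 bounds the expected number of short lattice vectors. From it, Lemma 5 deduces that no short vector has nearly full support, and Lemma 6 deduces a bound on the covering radius.

We work in the box

$$\mathcal B:=\{\mathbf x\in[-1,1]^N:\ |x_k-\xi_k|\le2h\ \text{for all }k\},$$

where the gaps between nodes lie in $[1/(2An),\,2A/n]$. We put $M:=\lceil\sqrt n\rceil$ and $J_k:=[x_{k-1},x_{k+1}]$, with $x_{-1}:=-1$ and $x_{n+1}:=1$. The index $k_0$ minimizes $|\lambda_k(\boldsymbol\xi)|$.

Volumes in $\mathcal P_n$ refer to the Euclidean norm $\|\cdot\|_2$ for which $T_0,\dots,T_n$ are orthonormal. It satisfies $\|Q\|_2/\sqrt2\le\|Q\|\le\sqrt N\|Q\|_2$. For $s\in[-1,1]$, Markov's inequality bounds the divided difference $Q[t,s]:=(Q(t)-Q(s))/(t-s)$ by

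$$\|Q[\cdot,s]\|\le n^2\|Q\|.\tag{5}$$

Moving a root of $Q$ from $s$ to $s'$ adds $(s-s')Q[\cdot,s]$ to $Q$. This has two consequences. First, moving any number of roots within $[-1,1]$, each by at most $4h$, changes $\|Q\|$ by a factor of at most $(1+4hn^2)^N\le2$. Second, if $\mathbf x'$ differs from $\mathbf x$ only in the coordinate $j$ and $Q=Q_{\mathbf v}^{\mathbf x}$, then

$$Q_{\mathbf v}^{\mathbf x'}-Q=(x_j-x_j')\,\big(Q-Q(x_j)\ell_j\big)[\cdot,x_j],\qquad\|Q_{\mathbf v}^{\mathbf x'}-Q\|\le n^2|x_j-x_j'|\,(1+\|\ell_j\|)\,\|Q\|.\tag{6}$$

**Lemma 1.** *The following hold for $\mathbf x\in\mathcal B$.*

*(a) $\lambda_k(\mathbf x)$ is within a factor $2$ of $\lambda_k(\boldsymbol\xi)$, and $\|\ell_k^{\mathbf x}\|$ is within a factor $4$ of $\|\ell_k^{\boldsymbol\xi}\|$.*

*(b) $|\lambda_k\,\omega(t)/(t-x_j)|\le n^{O(1)}$ for all $j,k$ and $t\in J_k$.*

*(c) $\|\ell_j\|\le n^{O(1+|j-k_0|)}$.*

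*(d) The Lagrange polynomials of any $s$ of the nodes have norm at most $(8eAn/s)^s$. In particular, $\|\ell_k\|\le e^{O(n)}$.*

**Proof of Lemma 1.** Each $x_k-x_j$ equals $(1+O(hn))(\xi_k-\xi_j)$. Together with the remark on moving roots, this gives (a).

The expression in (b) is a product of factors $(t-x_i)/(x_k-x_i)$, for distinct $i\ne k$, and of at most one factor $(t-x_k)/(x_k-x_j)$. These are bounded by $1+4A^2/|i-k|$ and by $4A^2$, respectively, and (b) follows.

Taking $t=x_j=x_{k\pm1}$ in (b) gives $|\lambda_k/\lambda_{k\pm1}|\le n^{O(1)}$. By (a) and (b), $\|\ell_j\|\le n^{O(1)}|\lambda_j/\lambda_{k_0}|$, which proves (c).

In (d), the numerator is at most $2^{s-1}$ and the denominator is at least $(2An)^{1-s}\,i!\,(s-1-i)!$ for some $i$. Their quotient is at most $(8An)^{s-1}/(s-1)!\le(8eAn/s)^s$. ∎

For $U\subset\{0,\dots,n\}$, let $D_U(\mathbf x)$ be the volume of the parallelepiped spanned by the $\ell_k^{\mathbf x}$ with $k\in U$, and $D_\emptyset(\mathbf x):=1$. We abbreviate $D_U:=D_U(\boldsymbol\xi)$ and $D:=D_{\{0,\dots,n\}}$. The Gram matrix of the $\ell_k^{\boldsymbol\xi}$ is $G^{-1}$, so Jacobi's identity for complementary minors gives

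$$\Gamma=\max_{|U|<N}\,(D/D_U)^{1/(N-|U|)}.\tag{7}$$

**Lemma 2.** *(a) For $\mathbf x\in\mathcal B$, $D_U(\mathbf x)$ is within a factor $n^{O(n)}$ of $D_U$.*

*(b) If $k\notin U$ then $N^{-1/2}\le D_{U\cup\{k\}}/D_U\le e^{O(n)}$.*

*(c) There is $c>0$ such that $e^{cn}\le\Gamma\le e^{O(n)}$ and every maximizing set in (3) has at least $cn$ elements.*

**Proof of Lemma 2.** Let $S$ be the complement of $U$ and $\omega_S^{\mathbf x}:=\prod_{j\in S}(t-x_j)$. For $k\in U$ we have $\ell_k^{\mathbf x}=\omega_S^{\mathbf x}f_k$, with $\deg f_k<|U|$. In the monomial basis, the determinant of the $f_k$ is $\pm V(\mathbf x_U)\prod_{k\in U}\lambda_k(\mathbf x)$, which varies by a factor $2^{O(n)}$ on $\mathcal B$. The map $\omega_S^{\boldsymbol\xi}f\mapsto\omega_S^{\mathbf x}f$ changes sup norms by a factor of at most $2$, and hence volumes by a factor $n^{O(n)}$. This proves (a).

The quotient in (b) is the distance from $\ell_k$ to a space of polynomials that vanish at $\xi_k$. It lies between $N^{-1/2}$ and $\|\ell_k\|_2$.

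Suppose that $\log\Gamma\le o(n)$ along a sequence of grids. By (3) and (4), $-n^{-2}\log V(\boldsymbol\xi)^2\le\log2+o(1)$. By lower semicontinuity of the energy, a weak limit of the normalized counting measures has energy at most $\log2$. It is therefore the arcsine measure, which is the unique minimizer [11]. This is impossible, because its density is at most $A$. Thus $\Gamma\ge e^{cn}$.

Finally, for $k\in S$, the polynomial $\ell_k$ is congruent modulo $\operatorname{span}\{\ell_j:j\in U\}$ to the Lagrange polynomial of $\xi_k$ for the nodes $\boldsymbol\xi_S$. If $S$ is maximizing and $s=|S|$, Lemma 1(d) gives $\Gamma\le\sqrt2\,(8eAn/s)^s$. This yields $\Gamma\le e^{O(n)}$ and, after decreasing $c$, also $s\ge cn$. ∎

Let $g_k$ be the power of two with $g_k\le|\lambda_k(\boldsymbol\xi)|<2g_k$, and define

$$e_k(\mathbf x):=g_k\prod_{j\ne k}(t-x_j),\qquad\mathcal L_U(\mathbf x):=\sum_{k\in U}\mathbb Z\,e_k(\mathbf x),\qquad\mathcal L(\mathbf x):=\mathcal L_{\{0,\dots,n\}}(\mathbf x).$$

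Since $g_k/2\le|\lambda_k(\mathbf x)|\le4g_k$, the determinant of $\mathcal L_U(\mathbf x)$ is within a factor $n^{O(n)}$ of $D_U$. The *support* of $\sum b_ke_k(\mathbf x)$ is the set of $k$ with $b_k\ne0$. The same inequalities and the definition of $\mathbb F_p$ give

$$\mathbf v\in\mathbb F_p^N\ \text{and}\ \min_k|Q_{\mathbf v}(x_k)|\ge\tfrac12\quad\Rightarrow\quad v_k\in\tfrac14\epsilon g_k\mathbb Z\ \text{ for all }k,\tag{8}$$

$$Q_{\mathbf v}\in4\epsilon\mathcal L(\mathbf x)\ \text{and}\ \|Q_{\mathbf v}\|\le\tfrac32\quad\Rightarrow\quad\mathbf v\in\mathbb F_p^N.\tag{9}$$

Each $e_k(\mathbf x)$ depends on many nodes. The next lemma gives a change of coordinates after which the generators are independent. It uses the nondegenerate bilinear form

$$\langle Q,P\rangle_{\mathbf x}:=\sum_k\lambda_k(\mathbf x)Q(x_k)P(x_k),\qquad\text{for which}\quad\langle e_k(\mathbf x),P\rangle_{\mathbf x}=g_kP(x_k).$$

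**Lemma 3.** *Define linear maps $\Theta_{\mathbf x}$ and $\mathcal N$ on $\mathcal P_n$ by*

$$\langle\Theta_{\mathbf x}Q,P\rangle_{\boldsymbol\xi}=\langle Q,P\rangle_{\mathbf x},\qquad\langle\mathcal NQ,P\rangle_{\boldsymbol\xi}=\langle Q,P'\rangle_{\boldsymbol\xi}.$$

*For $\mathbf x\in\mathcal B$ we have $\Theta_{\mathbf x}1=1$ and $\|\Theta_{\mathbf x}^{\pm1}\|\le2$. Moreover, $\|\mathcal N\|\le n^{O(1)}$ and, for any $Q_1,\dots,Q_r\in\mathcal P_n$,*

$$\operatorname{vol}(\mathcal NQ_1,\dots,\mathcal NQ_r)\ge n^{-O(n)}\operatorname{vol}(1,Q_1,\dots,Q_r).\tag{10}$$

**Proof of Lemma 3.** The number $\langle Q,P\rangle_{\mathbf x}$ is the coefficient of $1/t$ in the expansion of $PQ/\omega$ at infinity. If $\mathbf x'$ differs from $\mathbf x$ only in the coordinate $j$, then

$$\frac Q{\omega^{\mathbf x}}=\frac{Q+(x_j-x_j')Q[\cdot,x_j]}{\omega^{\mathbf x'}}+O(t^{-n-2}).$$

The last term does not contribute to that coefficient. Moving the nodes one at a time, in either direction, and using (5), we obtain the claims about $\Theta_{\mathbf x}$.

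The expansion of a derivative has no term in $1/t$. Also, for $\omega=\omega^{\boldsymbol\xi}$,

$$-\left(\frac Q\omega\right)'=\frac{\sum_jQ[\cdot,\xi_j]-Q'}\omega+O(t^{-n-2}).$$

Hence $\mathcal NQ=\sum_jQ[\cdot,\xi_j]-Q'$, and $\|\mathcal N\|\le(N+1)n^2$. We have $\mathcal N1=0$, and $\mathcal Nt^m$ has leading term $(N-m)t^{m-1}$ for $1\le m\le n$. The matrix of $\mathcal N$ from $(T_1,\dots,T_n)$ to $(T_0,\dots,T_{n-1})$ is thus triangular, with diagonal entries at least one. Its singular values have product at least one and are each at most $n^{O(1)}$. The product of any $r$ of them is therefore at least $n^{-O(n)}$, which gives (10). ∎

**Lemma 4.** *If $1\le R\le n^n$, the expected number of $Q\in\mathcal L(\mathbf x)$ with support $U$ and $\|Q\|_2\le R$ is at most $n^{O(n)}R^{|U|}/D_U$.*

**Proof of Lemma 4.** We may assume that $U\ne\emptyset$. Define $u_k(s)\in\mathcal P_n$ by $\langle u_k(s),P\rangle_{\boldsymbol\xi}=g_kP(s)$ for all $P\in\mathcal P_n$. Its coordinates are polynomials of degree at most $n$ in $s$, and

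$$u_k(x_k)=\Theta_{\mathbf x}e_k(\mathbf x),\qquad u_k'(s)=\mathcal Nu_k(s).$$

Fix an integer vector $\mathbf b$ with support $U$. Remove one index from $U$ to get a set $W$, with $r:=|W|$, and fix the nodes outside $W$. Consider the map

$$f(\mathbf x_W):=\sum_kb_ku_k(x_k).$$

If $\|\sum b_ke_k(\mathbf x)\|_2\le R$ then $\|f\|_2\le R':=2\sqrt{2N}\,R$.

By Lemma 3, the $r$-dimensional Jacobian of $f$ is at least

$$n^{-O(n)}\operatorname{vol}\big(1,(e_k(\mathbf x))_{k\in W}\big)\prod_{k\in W}|b_k|.$$

The $e_k(\mathbf x)$ with $k\in W$ all vanish at the removed node, so the distance from $1$ to their span is at least $N^{-1/2}$. By Lemma 2, the Jacobian is at least $n^{-O(n)}D_U\prod_{k\in W}|b_k|$.

By the Cauchy–Binet formula, the Jacobian is at most the sum of the absolute values of at most $2^N$ minors of order $r$. Each minor is the Jacobian determinant of a polynomial map $\mathbb R^r\to\mathbb R^r$ of degree at most $n$. By Bézout's theorem, a point has at most $n^r$ nonsingular preimages under such a map. The area formula then bounds the integral of the Jacobian over $\{\|f\|_2\le R'\}$ by $2^Nn^r(2R')^r$.

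Since $\mathbf x_W$ has density at most $h^{-r}$, we conclude that

$$\Pr\Big(\big\|\textstyle\sum b_ke_k(\mathbf x)\big\|_2\le R\Big)\le\frac{n^{O(n)}R^{|U|}}{D_U\prod_{k\in W}|b_k|}.$$

This also holds for $r=0$, because then $D_U\le e^{O(n)}$. Evaluating at the nodes shows that only vectors with all $|b_k|\le4\sqrt NR$ can contribute. The sum of $\prod_{k\in W}|b_k|^{-1}$ over these vectors is at most $n^{O(n)}$. ∎

We now need two standard counting estimates. Let $\mathcal K$ be a lattice of rank $r\le N$ and determinant $\Delta$, let $\mathcal K^*$ be its dual, and let $\mathcal K[R]$ be the number of its points of Euclidean norm at most $R$. Then

$$\mathcal K[R]\ge n^{-O(n)}R^r/\Delta,\qquad\mathcal K^*[1/R]\le n^{O(n)}\,\Delta R^{-r}\,\mathcal K[R].\tag{11}$$

The first follows by averaging over the translates of a ball of radius $R/2$. For the second, Poisson summation gives

$$\sum_{a\in\mathcal K^*}e^{-\pi R^2\|a\|_2^2}=\Delta R^{-r}\sum_{b\in\mathcal K}e^{-\pi\|b\|_2^2/R^2}.$$

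A cube of side $R/\sqrt r$ contains at most $\mathcal K[R]$ lattice points, so the last sum is at most $(2+\sqrt r)^r\,\mathcal K[R]$.

**Lemma 5.** *There is a constant $C_1$ such that, with probability at least $1-n^{-n}$, every $Q\in\mathcal L(\mathbf x)$ whose support has at least $N-2M$ elements satisfies $\|Q\|>\Gamma n^{-C_1M}$.*

**Proof of Lemma 5.** Put $R:=\sqrt2\,\Gamma n^{-C_1M}$, which is at least one for large $n$. Let $X$ count the lattice points with support of size at least $N-2M$ and Euclidean norm at most $(N+2)R$. By Lemmas 4 and 2(b),

$$\mathbb E X\le e^{O(nM)}R^N/D.$$

Let $U$ be maximizing in (7) and $s:=N-|U|\ge cn$. Suppose that some $Q$ violates the conclusion. For each $P\in\mathcal L_U(\mathbf x)$ with $\|P\|_2\le R$ there is $m\in\{1,\dots,N+1\}$ such that the support of $mQ+P$ contains that of $Q$, because each coordinate excludes at most one $m$. Each point counted by $X$ arises in this way from at most $N+1$ polynomials $P$. By (11),

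$$X\ge n^{-O(n)}R^{N-s}/D_U=n^{-O(n)}R^{N-s}\,\Gamma^s/D.$$

The probability of this event is at most $e^{O(nM)}(R/\Gamma)^s$, which is below $n^{-n}$ when $C_1$ is large. ∎

**Lemma 6.** *There is a constant $C_2$ such that, with probability at least $1-n^{-n}$, every polynomial in $\mathcal P_n$ is within $\Gamma n^{C_2M}$ of $\mathcal L(\mathbf x)$ in the sup norm.*

**Proof of Lemma 6.** Define

$$\|P\|_*:=\sup_{\|Q\|\le1}|\langle Q,P\rangle_{\boldsymbol\xi}|.$$

By Lemma 3, replacing $\boldsymbol\xi$ by $\mathbf x$ changes this norm by a factor of at most $2$, and $\|P'\|_*\le n^{O(1)}\|P\|_*$.

Let $R:=\Gamma n^{C_3M}$, with $C_3$ to be chosen. Call $P\in\mathcal P_n$ a *solution* if

$$P\ne0,\qquad\|P\|_*\le1/R,\qquad g_kP(x_k)\in\mathbb Z\ \text{ for all }k.$$

The points of $\mathcal L(\mathbf x)^*$ are the functionals $\langle\cdot,P\rangle_{\mathbf x}$ for which all $g_kP(x_k)$ are integers. By Banaszczyk's theorem [1], the Euclidean covering radius of a lattice of rank $N$, multiplied by the length of a shortest nonzero dual vector, is at most $N/2$. It therefore suffices to show that a solution exists with probability at most $n^{-n}$.

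*Step 1: an estimate for sparse vectors.* Let $P\in\mathcal P_n$ and suppose that $|g_kP(x_k)|\le\theta$ outside a set $Z$ of at most $M$ indices. We claim that, for every $k$,

$$\max_{t\in J_k}\big(|g_kP(t)|+|g_kP'(t)|\big)\le n^{O(M)}(\theta+\|P\|_*).\tag{12}$$

Pairing $P$ with the Lagrange polynomials of the nodes $\mathbf x_Z$ and using Lemma 1(d), we bound $|\lambda_jP(x_j)|$ for $j\in Z$ by the right side of (12). The formula

$$P(t)=\sum_j\lambda_jP(x_j)\,\frac{\omega(t)}{t-x_j}$$

and Lemma 1(b) then bound $g_kP$ on $J_k$. Markov's inequality on $J_k$ bounds $g_kP'$.

*Step 2: solutions have many large derivatives.* Let $\theta:=n^{-C_4M}$, where $C_4$ is a large constant and $C_3\ge C_4$. We claim that a solution $P$ satisfies $|g_kP'(x_k)|>\theta$ for at least $M$ indices.

Otherwise (12), applied to $P'$, gives $|g_kP'|<1$ on $J_k$ for every $k$. By Lemma 1(c),

$$|g_{k_0}P(x_{k_0})|\le2\,\|e_{k_0}(\mathbf x)\|\,\|P\|_*<1,$$

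and so $P(x_{k_0})=0$. If $P$ vanishes at a neighbor of $x_k$, then the integer $g_kP(x_k)$ has absolute value less than one, and it vanishes too. By induction $P=0$, a contradiction.

*Step 3: counting the candidates.* Fix a set $Z$ of $M$ indices, with complement $U$. Let $\mathcal A$ be the set of $\mathbf a\in\mathbb Z^U$ for which some $P_{\mathbf a}\in\mathcal P_n$ satisfies

$$\|P_{\mathbf a}\|_*\le1/R,\qquad g_kP_{\mathbf a}(x_k)=a_k\ \text{ for }k\in U.$$

The set $\mathcal A$ depends only on $\mathbf x_U$, and we choose the $P_{\mathbf a}$ in terms of $\mathbf x_U$ alone.

Distinct elements of $\mathcal A$ give distinct points of $\mathcal L_U(\mathbf x)^*$ of Euclidean norm at most $1/R'$, where $R':=R/(2\sqrt N)\ge\Gamma$. By (11) and Lemma 4,

$$\mathbb E|\mathcal A|\le n^{O(n)}\sum_{W\subset U}\frac{D_U}{D_W}\,(R')^{|W|-|U|}.$$

Lemma 2(b) gives $D_U\le n^{O(n)}D$, and (7) gives $D/D_W\le\Gamma^{M+|U|-|W|}$. Hence

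$$\mathbb E|\mathcal A|\le n^{O(n)}\,\Gamma^M.\tag{13}$$

*Step 4: the nodes in $Z$ eliminate the candidates.* Suppose that a solution $P$ has $|g_kP'(x_k)|>\theta$ for all $k\in Z$. Let $\mathbf a\in\mathcal A$ be the vector with entries $g_kP(x_k)$, $k\in U$. Then $P-P_{\mathbf a}$ vanishes at the nodes in $U$. By (12), for each $k\in Z$ the polynomial $f_k:=g_kP_{\mathbf a}$ satisfies

$$\operatorname{dist}(f_k(x_k),\mathbb Z)\le\tau,\qquad|f_k'(x_k)|\ge\theta/2,\tag{14}$$

where $\tau:=n^{O(M)}/R$ is less than $\theta/2$ for large $n$.

The part of $I_k$ on which $|f_k'|\ge\theta/2$ consists of $O(n)$ intervals on which both $f_k$ and $|f_k'|$ are monotone. On each of them, the derivative of the inverse of $f_k$ has monotone absolute value, bounded by $2/\theta$. We integrate it over the $\tau$-neighborhoods of the integers and compare each neighborhood, except at most two, with an adjacent interval of length one. This shows that (14) holds on a subset of measure at most $2\tau(4/\theta+|I_k|)$ of each interval.

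Given $\mathbf x_U$ and $\mathbf a$, the $M$ events (14) are independent, and each has probability at most $n^{O(1)}\tau/\theta$. Adding over $\mathbf a$ and $Z$, and using Step 2 and (13), we find that a solution exists with probability at most

$$n^{O(n)}\big(\Gamma\,n^{O(M)}/R\big)^M=n^{O(n)+(O(1)-C_3)M^2}.$$

This is below $n^{-n}$ when $C_3$ is large. ∎

**Proof of Theorem 1.** In both cases $\mathbf z\in\mathcal B$ and $|z_k-x_k|\le\epsilon$. In case (b), (6) and Lemma 1(a) show that $\|Q_{\mathbf v}^{\mathbf z}\|$ and $\|Q_{\mathbf v}^{\mathbf x}\|$ differ by a factor of at most $(1+5n^2\epsilon\Lambda)^N\le2$, for every real vector $\mathbf v$. Put

$$R_-:=\tfrac12\Gamma n^{-C_1M},\qquad R_+:=2\Gamma n^{C_2M},$$

and call $\mathbf z$ *regular* if

1. every $Q\in\mathcal L(\mathbf z)$ with support of size at least $N-2M$ has $\|Q\|>R_-$, and
2. every polynomial in $\mathcal P_n$ is within $R_+$ of $\mathcal L(\mathbf z)$.

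By Lemmas 5 and 6, $\mathbf z$ is regular with probability at least $1-2n^{-n}$.

*The upper bound.* If $\mathbf z$ is regular, there is $Q_{\mathbf v}\in4\epsilon\mathcal L(\mathbf z)$ with $\|Q_{\mathbf v}-1\|\le4\epsilon R_+$. If this number is at most $1/2$, then (9) and (2) give $\beta^*(\mathbf z)\le16\epsilon R_+$. Otherwise the upper bound is trivial.

*The lower bound when $\epsilon R_-\ge16$.* Let $\mathbf v\in\mathbb F_p^N$ have $\beta(\mathbf z,\mathbf v)\le1/2$. Multiplying $\mathbf v$ by a signed power of two, we may assume that

$$\kappa:=Q_{\mathbf v}(z_0)\in[1,2).$$

Then $2/3\le Q_{\mathbf v}\le4$ on $[-1,1]$. By (8), $(4/\epsilon)Q_{\mathbf v}$ is a point of $\mathcal L(\mathbf z)$ with full support and norm at most $16/\epsilon\le R_-$. Hence $\beta^*(\mathbf z)\ge1/2$ for all regular $\mathbf z$.

*The lower bound when $\epsilon R_-<16$.* Put

$$b:=\epsilon R_-\,n^{-C_5M},$$

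with $C_5$ to be chosen. For large $n$ we have $\epsilon\le b<1/2$. Call $\mathbf z$ *exceptional* if it is regular and $\beta^*(\mathbf z)<b$. We must show that this happens with probability at most $n^{-n}$.

An exceptional $\mathbf z$ has weights $\mathbf v\in\mathbb F_p^N$, normalized as above, with $\|Q_{\mathbf v}^{\mathbf z}-\kappa\|\le4b$ and $Q_{\mathbf v}^{\mathbf z}\ge2/3$. Divide $[1,2)$ into at most $2/b\le2^{An}$ intervals of length at most $b$. We say that $\mathbf z$ belongs to the *class* of an interval if it has such weights with $\kappa$ in that interval.

Let $Z$ be a set of $M$ consecutive indices containing $k_0$, and fix the nodes outside $Z$. Consider exceptional $\mathbf z$ and $\mathbf z'$ in the same class, with weights $\mathbf v$ and $\mathbf v'$, and let $\delta:=\|\mathbf z-\mathbf z'\|_\infty$. By (8),

$$H:=(4/\epsilon)\,Q_{\mathbf v-\mathbf v'}^{\mathbf z}\in\mathcal L(\mathbf z).$$

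We show that $H$ is short when $\delta$ is small, and that it has nearly full support unless $\delta$ is much smaller still.

First, suppose that $\delta<l:=\epsilon R_-n^{-C_6M}$, where $C_6$ is a large constant and $C_5\ge C_6$. Note that $l<16n^{-C_6M}$. By (6) and Lemma 1(c), $\|Q_{\mathbf v'}^{\mathbf z}-Q_{\mathbf v'}^{\mathbf z'}\|\le n^{O(M)}\delta$. Hence

$$\|H\|\le(4/\epsilon)\big(9b+n^{O(M)}l\big)\le R_-.$$

Since $\mathbf z$ is regular, $v_k=v_k'$ for more than $2M$ indices, and so for at least $M$ indices outside $Z$.

Second, let $f:=\prod_{j\in Z}(t-z_j)$ and $\tilde f:=\prod_{j\in Z}(t-z_j')$. At each of those indices,

$$\frac{\tilde f(z_k)}{f(z_k)}=\frac{\lambda_k(\mathbf z)}{\lambda_k(\mathbf z')}=\frac{Q_{\mathbf v'}^{\mathbf z'}(z_k)}{Q_{\mathbf v}^{\mathbf z}(z_k)}=1+O(b).$$

The polynomial $\tilde f-f$ has degree less than $M$, so Lemma 1(d) gives $\|\tilde f-f\|\le n^{O(M)}b$. If $|z_j-z_j'|=\delta$ with $j\in Z$, then $|\tilde f(z_j)-f(z_j)|\ge\delta\,(2An)^{-M}$. It follows that

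$$\delta<l\quad\Rightarrow\quad\delta\le d:=n^{C_7M}b,\tag{15}$$

with a constant $C_7>0$ that does not depend on $C_5$.

Take $C_5:=C_6+C_7+3$, so that $d/l=n^{-3M}$ and $\epsilon\le d$. Divide $\prod_{j\in Z}I_j$ into boxes with sides between $l/4$ and $l/2$. By (15), the points $\mathbf x_Z$ of one box for which $\mathbf z$ is exceptional and in a given class form a set of diameter at most $d+2\epsilon\le3d$ in the sup norm. They occupy at most a fraction $(12d/l)^M$ of the box. Adding over the classes, we see that $\mathbf z$ is exceptional with probability at most

$$2^{An}\big(12\,n^{-3M}\big)^M\le n^{-n}.$$

Finally, we choose $C$ so that $b\ge\epsilon\Gamma/E$ and $16R_+\le\Gamma E$. ∎
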